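# Exact minimax risk of parametrically assisted density deconvolution, for normal and heavy-tailed supersmooth errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A density is observed through supersmooth errors of known distribution. Together with its first $\beta$ derivatives, it lies within $\eta$ of a regular parametric model, where $\beta$ is known, $\eta\to0$ and $n\eta^2\to\infty$. Delaigle and Hall found the best order of the pointwise error, using a bandwidth that depends on $\eta$. We find the exact asymptotic minimax risk for normal errors, under a tail condition on the model, and for a class of heavy-tailed errors containing all other symmetric stable laws. A single estimator attains this risk without knowledge of $\eta$. Not knowing the parameter costs nothing when $\beta$ is odd, and costs an explicit factor when $\beta$ is even. For normal errors the constant depends on $\eta$ and on the tails of the model, through an obstacle problem.

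**Key words:** adaptive estimation, Bohr–Favard inequality, exact constant, measurement errors, obstacle problem, parametric start.

## 1 Introduction

When data are contaminated by supersmooth errors, a density $f_X$ with finitely many derivatives can be estimated only at a logarithmic rate; see Carroll and Hall (1988), Stefanski and Carroll (1990) and Fan (1991). Butucea and Tsybakov (2008) obtained exact constants for classes of densities that are themselves supersmooth, and Butucea and Comte (2009) studied adaptive pointwise estimation. These results concern fixed nonparametric classes.

A parametric guess can help. Following work on error-free data by Hjort and Glad (1995) and others, Delaigle and Hall (2014) supposed that $f_X$ is within $\eta=\eta(n)$ of a model density $f(\cdot\,|\,\theta)$, in the sense of $\beta$ derivatives. For supersmooth errors of order $\alpha$ and $n\eta^2\to\infty$, their bias corrected estimator has error
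$$O_p\big[\eta\,\{\log(n\eta^2)\}^{-\beta/\alpha}\big],$$
and their Theorem 2 addresses the optimality of this order. Their bandwidth involves $\eta$, which would rarely be known. Their upper bound presupposes a root-$n$ consistent estimator of the centre of the neighbourhood, and their lower bound treats that centre as given. In related work, Wager (2015) studied perturbations of size $n^{-1/2}$ of a normal density, and found the minimax Kullback–Leibler risk over Hermite ellipsoids to within a constant factor.

We replace the order bound by an asymptotic equality for every moment of the error, with the parameter unknown, and we attain it without using $\eta$. For regular models, $\eta\to0$, $n\eta^2\to\infty$, and the two error settings of section 3.1, the minimax risk is asymptotic to
$$\max_\theta\ A_\beta\{c(\theta)\}\ \eta\ T_n(\theta)^{-\beta}.$$
The factor $A_\beta\{c(\theta)\}$ is explicit. It shows that treating the centre as given, although harmless for rates, generally gives the wrong constant when $\beta$ is even. The cut-off frequency $T_n(\theta)$ is the familiar one for heavy-tailed errors. For normal errors, a normal mixture model and polynomially small $\eta$, it is strictly larger. We do not treat ordinary smooth errors.

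Several tools are borrowed. Choosing a linear estimator by convex duality follows Donoho (1994) and Polyanskiy and Wu (2019); the latter also use complex analysis to evaluate risks. Removing bias along the parametric directions goes back to Sacks and Ylvisaker (1978), and our selection rule is of the type due to Lepski (1990). The constant $A_\beta$ rests on an inequality of Hörmander (1954). For normal errors we use the transform of Bargmann (1961), together with subharmonic envelopes and $\bar\partial$-corrections as they are used for Bergman kernels (Tian, 1990; Berman, 2009).

## 2 Model and Methodology

The data $W_1,\ldots,W_n$ are independent copies of $X+U$. Here $U$ is independent of $X$ and has a known symmetric density $f_U$. The target is $f_X(x_0)$, for a fixed $x_0$. We write $\phi_h(t)=\int e^{itx}h(x)\,dx$, and call the support of $\phi_h$ the spectrum of $h$.

Fix an integer $\beta\ge1$. Let $\mathcal C$ be the space of $\beta$ times differentiable functions for which $\|\psi\|_\beta=\max_{0\le j\le\beta}\sup|\psi^{(j)}|$ is finite. Given a model $f(\cdot\,|\,\theta)$, $\theta\in\Theta\subset\mathbb R^p$, let $\mathcal F(\theta,\eta)$ be the set of probability densities $f(\cdot\,|\,\theta)+\psi$ with $\|\psi\|_\beta\le\eta$. This is the neighbourhood in condition (3.15) of Delaigle and Hall (2014). Put $g(\cdot\,|\,\theta)=f(\cdot\,|\,\theta)*f_U$, and let $\dot f(\cdot\,|\,\theta)$ be the gradient of $f(\cdot\,|\,\theta)$ in $\theta$.

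### 2.1 Fitting the model

Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, and let $\varphi$ be the standard normal density. We take $\hat\theta$ to be a measurable minimiser over $\Theta$ of
$$\int\Big[\frac1{n_1}\sum_{i\le n_1}\varphi(y-W_i)-\{g(\cdot\,|\,\theta)*\varphi\}(y)\Big]^2\varphi(y)\,dy.\tag{2.1}$$

### 2.2 Correcting the fit

Call a real function $L$ admissible if it is bounded and square integrable and $L*f_U$ is integrable. For such $L$, put
$$\hat f_L=f(x_0\,|\,\hat\theta)+\frac1{n_2}\sum_{i>n_1}L(W_i)-\int L\,g(\cdot\,|\,\hat\theta).\tag{2.2}$$
If $L$ is a deconvolution kernel, this is the bias corrected estimator of Delaigle and Hall, apart from the sample splitting. Given the first $n_1$ data, its bias is $B_L\{f_X-f(\cdot\,|\,\hat\theta)\}$, where
$$B_L(\psi)=\int(L*f_U)\,\psi-\psi(x_0).$$
Write $\|B_L\|_*=\sup\{|B_L(\psi)|:\|\psi\|_\beta\le1\}$.

For $j=1,\ldots,J=\lceil\log n\rceil$, let $\eta_j=e^jn^{-1/2}$ be a trial value of $\eta$. Choose an admissible $L_j$ that minimises, to within $e^{-j}$,
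$$Q_j(L)=\|B_L\|_*+j\,\big\|B_L\{\dot f(\cdot\,|\,\hat\theta)\}\big\|\tag{2.3}$$
subject to
$$\int L^2\{g(\cdot\,|\,\hat\theta)+\eta_j\}<n\eta_j^2e^{-\sqrt j},\qquad \sup|L|\le n\eta_je^{-\sqrt j}.\tag{2.4}$$
This problem is convex, and $L=0$ is feasible. For measurability, take the first suitable member of a fixed sequence that is dense, in the norm $(\int L^2)^{1/2}+\int|L*f_U|$, among admissible functions satisfying the second constraint.

### 2.3 Choice of the correction

Write $\hat f_j=\hat f_{L_j}$. Let $\hat\jmath$ be the least $j$ such that $|\hat f_j-\hat f_k|\le\eta_k$ for all $j<k\le J$. Our estimator $\hat f$ is the point of $[0,n]$ nearest to $\hat f_{\hat\jmath}$. It uses $f_U$, $\beta$ and the model, but not $\eta$.

## 3 Theoretical Properties

### 3.1 Error types and parametric model

Throughout we assume that
$$\eta\to0,\qquad N=n\eta^2\to\infty,\tag{3.1}$$
and we put $r_n=\log(1/\eta)/\log N$. We also assume the following.

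**(A1)** For positive $d_0,d_1,\alpha,\gamma$, real $\alpha_1,\alpha_2$, and all $t$,
$$d_0(1+|t|)^{\alpha_1}\le|\phi_U(t)|\exp(|t|^\alpha/\gamma)\le d_1(1+|t|)^{\alpha_2}.$$

**(A2)** $\Theta$ is a nondegenerate closed ball, and $\theta\mapsto f(\cdot\,|\,\theta)$ is one-to-one and continuously differentiable from $\Theta$ into $\mathcal C$. At each $\theta$, the components of $\dot f(\cdot\,|\,\theta)$ are linearly independent and have continuous $\beta$th derivatives. We also allow $p=0$, in which case the model is a single bounded density, not necessarily smooth.

Condition (A2) asks more of the model than Delaigle and Hall do, but no root-$n$ estimator is assumed. For exact results we need one of two further conditions.

**(H)** For some integer $m\ge1$ and some $C$, we have $|\phi_U^{(j)}(t)|\le|t|^C\exp(-|t|^\alpha/\gamma)$ for $j\le m$ and large $|t|$. Moreover, $\inf_y(1+y^2)^mg(y\,|\,\theta)>0$ for each $\theta$.

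**(N)** $U$ is normal with variance $\sigma^2$, and $-\sigma^2y^{-2}\log g(y\,|\,\theta)\to\lambda(\theta)$ as $|y|\to\infty$, uniformly in $\theta$.

Symmetric stable errors with $\alpha<2$ satisfy (H) with $m=2$, whatever the model. Under (N), $\lambda$ is continuous, and $0\le\lambda\le1/2$ because $g(y\,|\,\theta)\ge C^{-1}f_U(|y|+C)$ for some $C$.

With normal errors, a ball of normal mixtures having positive weights and variances and strictly ordered means satisfies (A2) and (N). In that case $\lambda=\sigma^2/\{2(\sigma^2+\sigma_X^2)\}$, where $\sigma_X^2$ is the largest component variance. A single compactly supported density has $\lambda=1/2$.

### 3.2 The effect of the unknown parameter

Let $\mathcal V_\theta$ be the span of the components of $\dot f(\cdot\,|\,\theta)$, and define
$$c(\theta)=\max\{q^{(\beta)}(x_0):q\in\mathcal V_\theta,\ \|q\|_\beta\le1\}\in[0,1].$$
This is continuous in $\theta$, and is zero if $p=0$. It measures how far a change of parameter can displace $\psi^{(\beta)}$ near $x_0$.

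For $0\le s\le1$, let $d_s$ be the $2\pi$-periodic function with mean zero whose $\beta$th derivative on $[-\pi,\pi]$ is $2\{I(|x|\le\pi s)-s\}$. Put
$$A_\beta(c)=\max_{|1-2s|\le c}\ \sup_x|d_s(x)|.\tag{3.2}$$

**Proposition 1.** *$A_\beta(0)$ is Favard's constant,*
$$A_\beta(0)=\frac4\pi\sum_{k\ge0}\frac{(-1)^{k(\beta+1)}}{(2k+1)^{\beta+1}}.$$
*If $\beta$ is odd then $A_\beta(c)=A_\beta(0)$ for all $c$. If $\beta$ is even then*
$$A_\beta(c)=\frac4\pi\sum_{k\ge1}\frac{\sin(\pi ks)}{k^{\beta+1}}\quad\text{at}\quad s=\max\{(1-c)/2,\ s_\beta\},$$
*where $s_\beta\in(0,1/2)$ solves $\sum_{k\ge1}k^{-\beta}\cos(\pi ks)=0$. In this case $A_\beta(c)>A_\beta(0)$ whenever $c>0$.*

For example, $A_2(c)=\pi^2(1-c^2)(3+c)/24$ for $c\le2/\sqrt3-1$, and $A_2(c)=2\pi^2/(9\sqrt3)$ for larger $c$. The increase over $A_2(0)$ is thus below 3%. For the normal location-scale model, $c(\theta)>0$ at every $x_0$, since consecutive Hermite polynomials have no common zero.

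### 3.3 The cut-off frequency

For general supersmooth errors we use
$$T_n(\theta)=\{(\gamma/2)\log N\}^{1/\alpha}.\tag{3.3}$$
For normal errors one can go further. The contaminated density is at most $g(\cdot\,|\,\theta)+\eta$, so $L$ can be very large in the tails at little cost in variance.

To quantify this, let $0\le\lambda<1$ and $0\le r\le\infty$, and put
$$w(x)=\tfrac12\{1+\min(\lambda x^2,r)\}.$$
Write $z=x+iy$. Let $\mathcal P$ be the set of subharmonic functions $v$ on $\mathbb C$ with $v(z)\le y^2/2$ everywhere and $v\le-w$ on $\mathbb R$. Define
$$\Phi=\sup_{v\in\mathcal P}v,\qquad\kappa(\lambda,r)=\inf\{t>0:\Phi(it)=t^2/2\}.$$
Under (N) we use
$$T_n(\theta)=\kappa\{\lambda(\theta),r_n\}\ \sigma^{-1}(\log N)^{1/2},\tag{3.4}$$
which is $\kappa$ times (3.3).

**Proposition 2.** *The function $\kappa$ is continuous on $[0,1)\times[0,\infty]$, nondecreasing in each argument, and equal to 1 if $\lambda=0$ or $r=0$. If $\lambda>0$ and $\tau=\arcsin\sqrt\lambda$, then $\kappa(\lambda,\infty)^2=\tau^{-1}\tan\tau$ and*
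$$1+E\min(\lambda Z^2,r)\le\kappa(\lambda,r)^2\le\min(1+r,\ \tau^{-1}\tan\tau),$$
*where $Z$ has density $(\pi/4)\,\mathrm{sech}^2(\pi x/2)$. In particular, $\kappa>1$ when $\lambda,r>0$.*

We have no closed form for $0<r<\infty$. However, the lower bound is at least $1+r-(\pi/3)\lambda^{-1/2}r^{3/2}$. Hence, if $\lambda>0$ and $\eta=n^{-b}$ with $b$ small, then $\sigma^2T_n^2=\{1-b-O(b^{3/2})\}\log n$. The effective sample size is then close to $n\eta$ rather than $n\eta^2$. At the other extreme, if $N=n^{o(1)}$ and the start is compactly supported, then $\kappa^2\to4/\pi$.

### 3.4 Risk of the adaptive estimator

Define
$$\rho_n(\theta)=A_\beta\{c(\theta)\}\,\eta\,T_n(\theta)^{-\beta}.$$

**Theorem 1.** *Assume (3.1), (A1) and (A2). Let $T_n$ be given by (3.3) or, if (N) holds, by (3.4). Then, for every $\ell\ge1$,*
$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\ \sup_{f_X\in\mathcal F(\theta,\eta)}\ \rho_n(\theta)^{-\ell}\,E|\hat f-f_X(x_0)|^\ell\le1.$$

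### 3.5 Optimality

Below, infima are over all estimators $\check f$, including those that use $\eta$.

**Theorem 2.** *Assume (3.1), (A1) and (A2). Assume also either (H), with $T_n$ given by (3.3), or (N), with $T_n$ given by (3.4). Let $\theta_0$ be interior to $\Theta$, or its only point if $p=0$, and let $f(\cdot\,|\,\theta_0)$ be bounded away from zero near $x_0$. Then, for some constant $M_0$,*
$$\liminf_{n\to\infty}\ \inf_{\check f}\ \sup_{\|\theta-\theta_0\|\le M_0\eta}\ \sup_{f_X\in\mathcal F(\theta,\eta)}\ \rho_n(\theta_0)^{-1}E|\check f-f_X(x_0)|\ge1.$$

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that every model density is bounded away from zero near $x_0$. Then, for every $\ell\ge1$,*
$$\inf_{\check f}\ \sup_{\theta\in\Theta}\ \sup_{f_X\in\mathcal F(\theta,\eta)}\{E|\check f-f_X(x_0)|^\ell\}^{1/\ell}\ \sim\ \max_{\theta\in\Theta}\rho_n(\theta),$$
*and $\hat f$ attains this risk asymptotically.*

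Finally we compare with the bias corrected estimator $\hat f_{\rm bco}$, built from a kernel $K$, a bandwidth $h$ and a known start $f_0$. Its mean is $f_0+K_h*(f_X-f_0)$, where $K_h(x)=h^{-1}K(x/h)$.

**Corollary 2.** *Under the assumptions of Theorem 2, with (N) and $p=0$, let $K$ be integrable with spectrum in $[-1,1]$, and let $h\ge\sigma(\log N)^{-1/2}$ be nonrandom. Then the largest absolute bias of $\hat f_{\rm bco}(x_0)$ over the neighbourhood is at least $\{1-o(1)\}\,\kappa(\lambda,r_n)^\beta\rho_n$.*

This covers the kernels and bandwidths in Delaigle and Hall's theory for normal errors. That estimator is therefore asymptotically inefficient whenever $\lambda>0$ and $\liminf r_n>0$.

## A Appendix

We take $x_0=0$, and write $a=\log N$ and $k_T(x)=Tk(Tx)$. The letters $C,C_1,c_1,c_2$ denote positive constants not depending on $n$. Inequalities involving $n$ are asserted for large $n$.

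### A.1 Proof of Proposition 1, and a nearly optimal kernel

Comparing Fourier series gives
$$d_s(x)=2\int_{x-\pi s}^{x+\pi s}\mathcal B,\qquad\mathcal B(x)=\frac1\pi\sum_{k\ge1}k^{-\beta}\cos(kx-\beta\pi/2).$$
We use the classical property of Bernoulli polynomials that $\sum_kk^{-m}\sin kx>0$ on $(0,\pi)$ for odd $m\geq1$.

If $\beta$ is odd, $\mathcal B$ is odd and has one sign on $(0,\pi)$. Its integral over an arc is then largest in modulus for that half period. This corresponds to $s=1/2$ and gives the stated value.

If $\beta$ is even, $(-1)^{\beta/2}\mathcal B$ is even and strictly decreasing on $[0,\pi]$. The extreme arcs of a given length are therefore centred at $0$ and $\pi$. Hence
$$\sup|d_s|=\max\{F(s),F(1-s)\},\qquad F(s)=\frac4\pi\sum_kk^{-\beta-1}\sin(\pi ks).$$
The derivative $F'(s)=4\sum_kk^{-\beta}\cos(\pi ks)$ is strictly decreasing, positive at $0$ and negative at $1/2$. The remaining claims follow. ∎

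We shall use the following form of the Bohr–Favard inequality (Hörmander, 1954). *Let $d$ be real and bounded, with spectrum disjoint from $(-1,1)$. If $d^{(\beta-1)}$ is Lipschitz and $-2s\le d^{(\beta)}\le2(1-s)$ almost everywhere, then $\sup|d|\le\sup|d_s|$.* The cases $s=0,1$ follow by a limit from the others.

**Lemma 1.** *Given $c\in[0,1]$ and $\epsilon>0$, there are a real Schwartz function $k$ with spectrum in $(-1,1)$ and an integrable function $\mathcal E$ such that $\int|\mathcal E|+c\,|\int\mathcal E|\le A_\beta(c)+\epsilon$ and*
$$\int k_T\psi-\psi(0)=T^{-\beta}\int\mathcal E(x)\,\psi^{(\beta)}(x/T)\,dx\qquad(\psi\in\mathcal C,\ T>0).\tag{A.1}$$

*Proof.* Let $\mathcal S$ be the space of real Schwartz functions with spectrum in $(-1,1)$. Take $k_0\in\mathcal S$ with $\phi_{k_0}=1$ near 0. Taylor's formula gives (A.1) for $k_0$ and some integrable $\mathcal E_0$. For $S\in\mathcal S$, it then also holds for $\mathcal E=\mathcal E_0+S$ and $k=k_0+(-1)^\beta S^{(\beta)}$.

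By the Hahn–Banach theorem, the infimum over $S$ of $\int|\mathcal E|+c|\int\mathcal E|$ equals $\int\mathcal E_0h$ for some $h$ that annihilates $\mathcal S$ and satisfies $|h-c'|\le1$ for a constant $|c'|\le c$. Put $d(x)=-\int\mathcal E_0(t)h(x+t)\,dt$. This function is bounded, and its spectrum misses $(-1,1)$.

As distributions, $(-1)^\beta\mathcal E_0^{(\beta)}=k_0-\delta_0$. Since $h$ annihilates all translates of $k_0$, we obtain $d^{(\beta)}=h$. Hörmander's inequality, with $1-2s=c'$, gives $|\int\mathcal E_0h|=|d(0)|\le A_\beta(c)$. ∎

### A.2 Proof of Proposition 2

We prove at the same time the following properties of the envelope.

**Lemma 2.** *(a) $\Phi\in\mathcal P$. For each $\delta>0$ there is $\mu>0$ such that $\Phi(z)\le-(1-\delta)w(\xi)$ whenever $\xi$ is real and $|z-\xi|\le\mu$.*

*(b) If $|t|<\kappa$ then $\Phi(it)<t^2/2$. If $t>\kappa$ then $\Phi=y^2/2$ in a neighbourhood of $it$.*

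*Step 1: explicit members of $\mathcal P$.* If $w$ is bounded and $Y^2=2\sup w$, then $\{y^2-(Y-|y|)_+^2\}/2$ is convex and belongs to $\mathcal P$. Hence $\kappa^2\le1+r$, and $\kappa\le1$ if $\lambda=0$.

For $\lambda=\sin^2\tau>0$, put $b^2=2/(\tau\sin2\tau)$. Write $\zeta=\xi+is$. The map $z=b\sinh\zeta$ takes the strip $0\le s\le\tau$ conformally onto the region between $\mathbb R$ and a branch of a hyperbola with vertex $ib\sin\tau$. On that region define the harmonic function
$$h=-\frac12-\frac\lambda2\,\mathrm{Re}\,z^2+\frac1{2\tau}\,\mathrm{Im}\Big(\zeta+\frac12\sinh2\zeta\Big).$$
On $\mathbb R$ we have $h=-(1+\lambda x^2)/2$ and $\partial h/\partial y>0$. Direct calculation gives
$$\frac{y^2}2-h=\frac{b^2}8\Big[\{1-\cos2(\tau-s)\}\cosh2\xi+\cos2\tau-\cos2s+2(\tau-s)\sin2\tau\Big].\tag{A.2}$$
The bracket and its gradient vanish at $s=\tau$. For fixed $s$ the bracket is least at $\xi=0$, and there its second derivative in $s$ is $8\cos\tau\cos(\tau-2s)>0$. So it is positive for $s<\tau$.

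Extend $h$ by $y^2/2$ above the hyperbola, and then evenly in $y$. The resulting function $v_\lambda$ is $C^1$ across the hyperbola and has a convex corner along $\mathbb R$, so its distributional Laplacian is nonnegative. Thus $v_\lambda\in\mathcal P$ for every $r$, and $\kappa^2\le b^2\sin^2\tau=\tau^{-1}\tan\tau$.

*Step 2: a barrier.* The Poisson kernel for the lower side of the strip $0<y<Y$ is
$$P_Y(x,y)=\frac{\sin(\pi y/Y)}{2Y\{\cosh(\pi x/Y)-\cos(\pi y/Y)\}}.$$
The maximum principle for subharmonic functions bounded above in a strip gives, for $v\in\mathcal P$ and $0<|y|<Y$,
$$v(z)\le\tfrac12Y|y|-\int P_Y(x-t,|y|)\,w(t)\,dt.\tag{A.3}$$
For unbounded $w$, truncate and use monotone convergence.

Now $w\ge1/2$, the function $\log w$ is Lipschitz, and $P_1(\cdot,y)$ is an approximate identity as $y\downarrow0$. So (A.3) gives the inequality in Lemma 2(a). The upper semicontinuous regularisation of $\Phi$ is subharmonic, and by that inequality it is at most $-w$ on $\mathbb R$. It therefore lies in $\mathcal P$ and equals $\Phi$.

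In particular, the set $\Gamma=\{\Phi=y^2/2\}$ is closed, omits 0 and contains $i\kappa$. Since $\Phi(\bar z)=\Phi(z)$, the first part of Lemma 2(b) follows.

*Step 3: the case $r=\infty$, $\lambda>0$.* As a function of $\zeta$, $\Phi-h$ is subharmonic in a strip of width $\tau<\pi/2$ and nonpositive on its boundary. By (A.2) it is at most $Ce^{2|\xi|}$. The Phragmén–Lindelöf principle shows that it is nonpositive throughout. Hence $\Phi=v_\lambda$, which gives the value of $\kappa(\lambda,\infty)$ and Lemma 2(b) in this case.

*Step 4: dilation.* For $s\ge1$, the function $\Phi_s(z)=s^2\Phi(z/s)$ is subharmonic, is at most $y^2/2$, and satisfies
$$\Phi_s\le-w-(s^2-1)/2\quad\text{on }\mathbb R.\tag{A.4}$$
If $w$ is bounded then it is Lipschitz, with constant $C$ say. Then $\Phi_s(\cdot-\xi)\in\mathcal P$, and so $\xi+is\kappa\in\Gamma$, for real $\xi$ with $2C|\xi|\le s^2-1$. This completes Lemma 2.

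*Step 5: the lower bound.* For $\kappa<y<Y$, (A.3) applied to $\Phi(iy)=y^2/2$ gives
$$\int P_Y(t,y)\,w(t)\,dt\le y(Y-y)/2.$$
Divide by $Y-y$ and let $y\uparrow Y$. Fatou's lemma yields $2Ew(YZ)\le Y^2$. Hence $Y\ge1$, and then $Y^2\ge1+E\min(\lambda Z^2,r)$. Now let $Y\downarrow\kappa$.

*Step 6: continuity.* Monotonicity is clear from the definition. If two choices of $(\lambda,r)$ satisfy $w'\le w+\epsilon$, then (A.4) gives $\kappa'\le(1+2\epsilon)^{1/2}\kappa$. This proves continuity where $\lambda>0$ and $r<\infty$. At $\lambda=0$, use $1\le\kappa^2\le\tau^{-1}\tan\tau$.

As $r\uparrow\infty$, the envelopes decrease to a member of the class $\mathcal P$ for $r=\infty$. This limit dominates the envelope of that class, and so equals it. Therefore $\kappa(\lambda,r)\uparrow\kappa(\lambda,\infty)$. Together with monotonicity and the continuity in $\lambda$ for each fixed $r\le\infty$, this gives joint continuity at $r=\infty$. ∎

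### A.3 Frequencies below the cut-off

**Lemma 3.** *In either setting of Theorem 1, suppose that $\theta_n\to\theta_0$ and $r_n\to r\in[0,\infty]$. Let $k$ be as in Lemma 1. Put $G=g(\cdot\,|\,\theta_n)+\eta$ and $T=t_1T_n(\theta_n)$, with $t_1\in(0,1)$ fixed. Then there are $\delta\in(0,1)$ and real functions $L$ such that*
$$\int|L*f_U-k_T|=o(T^{-\beta}),\qquad\int L^2G\le N^{1-\delta}.$$

*Proof.* For (3.3), take $\phi_L=\phi_{k_T}/\phi_U$. Then $L*f_U=k_T$, and $\int L^2\le T^C\exp(2T^\alpha/\gamma)=N^{t_1^\alpha+o(1)}$. Since $G$ is uniformly bounded, this suffices.

For (3.4), rescale so that $\sigma=1$. Choose $\lambda'<\lambda(\theta_0)$ and a finite $r'<r$, taking either to be zero if its upper limit is zero. Let $w',\Phi',\kappa'$ correspond to $(\lambda',r')$, and put $S^2=(1-2\delta)a$. By Proposition 2, we can choose $\lambda',r',\delta$ and some $t_0<\kappa'$ so that $T\le t_0S$. By (N),
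$$\sup_{[x,x+1]}G\le C\exp\{-\min(\lambda'x^2,r'a)\}.\tag{A.5}$$

Let $\psi$ be real, continuous and compactly supported. Put $u=\psi*\varphi$, and define
$$[\psi]=\sup|\psi|+\Big(N^{1-\delta}\int u^2/G\Big)^{1/2}.$$
Suppose that $[\psi]=1$. The function $u$ is entire, with $|u(z)|\le e^{y^2/2}$. The function
$$v(z)=\frac12\log\int_0^1|u(z+s)|^2\,ds$$
is subharmonic, being the logarithm of the norm of a holomorphic map into a Hilbert space. It is at most $y^2/2$, and (A.5) gives $v(x)\le-S^2w'(x/S)$ on $\mathbb R$. Hence $v(z)\le S^2\Phi'(z/S)$.

By Lemma 2(b) and upper semicontinuity, for some $\mu>0$ we have $\Phi'\le y^2/2-\mu$ near the segment $i[-t_0,t_0]$. The mean value inequality on the unit disc about $it$ now gives $|u(it)|^2\le2\exp\{(|t|+1)^2-2\mu S^2\}$ for $|t|\le T$. Thus
$$e^{-t^2/2}|u(it)|\le e^{-\mu S^2/2}\qquad(|t|\le T).\tag{A.6}$$

Let $P$ be the Taylor polynomial of order $\beta$ of $e^{x^2/2}$, and put $K(x)=e^{-x^2/2}P(x)k_T(x)$. Then $\int|K-k_T|=O(T^{-\beta-1})$. The transform $\phi_{Pk_T}$ is uniformly bounded and vanishes outside $[-T,T]$, and
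$$\int K\psi=(2\pi)^{-1/2}\int\phi_{Pk_T}(t)\,e^{-t^2/2}\,u(-it)\,dt.$$
By (A.6) and homogeneity, $|\int K\psi|\le T^{-\beta-1}[\psi]$ for every real, continuous, compactly supported $\psi$.

Embed these functions in $C_0(\mathbb R)\times L^2(\mathbb R)$ by $\psi\mapsto(\psi,uG^{-1/2})$. The Hahn–Banach and Riesz theorems give a signed measure $\mathfrak m$ and a function $L$ such that
$$\int K\psi=\int\psi\,d\mathfrak m+\int L\,u,\qquad|\mathfrak m|(\mathbb R)\le T^{-\beta-1},\qquad\int L^2G\le N^{1-\delta}.$$
Since $\int Lu=\int(L*\varphi)\psi$, the function $K-L*\varphi$ is the density of $\mathfrak m$. The lemma follows. ∎

### A.4 Frequencies above the cut-off

Let $f_C$ be the standard Cauchy density.

**Lemma 4.** *In either setting of Theorem 2, suppose that $r_n\to r\in[0,\infty]$, and put $g=g(\cdot\,|\,\theta_0)$. There is a Schwartz function $H$, with $0\le H\le1=H(0)$, having the following property. For fixed $\nu\ge1$ and $t_1>1$, put $\omega=t_1T_n(\theta_0)$. Then there are $\delta>0$ and functions $D(x)=H(\nu x)e^{-i\omega x}+\Delta(x)$ such that*
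$$\|\Delta\|_\beta+\sup_x(1+x^2)|\Delta(x)|\to0,\qquad\int\frac{|D*f_U|^2}{g+\eta f_C}=O(N^{-1-\delta}).\tag{A.7}$$

*Proof.* Under (H), take $\Delta=0$, and let $H$ be the square of the Fourier transform of a smooth even density supported in $[-1/2,1/2]$. The spectrum of $D$ lies in $[\omega-\nu,\omega+\nu]$. Parseval's identity and (H) give
$$\int(1+y^2)^m|D*f_U|^2\le\omega^C\exp\{-2(\omega-\nu)^\alpha/\gamma\}=N^{-t_1^\alpha+o(1)},$$
which proves (A.7).

Under (N), rescale so that $\sigma=1$, and take $H(x)=e^{-x^2/2}$. The convolution of $H(\nu x)e^{-i\omega x}$ with $\varphi$ is the entire function
$$u(z)=(1+\nu^2)^{-1/2}\exp\Big\{-\frac{z^2}2+\frac{(z-i\omega)^2}{2(1+\nu^2)}\Big\}.$$
It satisfies
$$|u(z)|^2\le\exp\{y^2-|z-i\omega|^2/(1+\nu^2)\}.\tag{A.8}$$

*Step 1: correcting $u$.* Choose $\lambda'\in(\lambda(\theta_0),1)$ and $r'>r$, with $r'=\infty$ if $r=\infty$. Let $w',\Phi',\kappa'$ correspond to them. Put
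$$S^2=(1+\delta)(1-\delta)^{-2}a,\qquad\lambda''=(1-\delta)^2\lambda'.$$
By Proposition 2, we can arrange that $\lambda''>\lambda(\theta_0)$ and $t_0=\lim\omega/S>\kappa'$. By Lemma 2(b), there is $\mu\in(0,t_0/4)$ such that $S^2\Phi'(z/S)=y^2/2$ for $|z-i\omega|\le2\mu S$.

With $M=\beta+7$, define
$$\Psi(z)=2(1-\delta)S^2\Phi'(z/S)+\delta y^2-M\log(S^2+|z|^2).$$
The Laplacian of the last two terms is at least $2\delta-4M/S^2>0$, so $\Psi$ is subharmonic. Also, $\Psi\le y^2-M\log(S^2+|z|^2)$, with equality for $|z-i\omega|\le2\mu S$.

Let $\chi$ be a smooth cut-off, with values in $[0,1]$ and uniformly bounded gradient, equal to 1 for $|z-i\omega|\le\mu S$ and to 0 for $|z-i\omega|\ge2\mu S$. Theorem 4.4.2 of Hörmander (1990) states that, for subharmonic $\Psi$, the equation $\bar\partial v=h$ has a solution satisfying
$$\int_{\mathbb C}|v|^2e^{-\Psi}(1+|z|^2)^{-2}\le\int_{\mathbb C}|h|^2e^{-\Psi},\tag{A.9}$$
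whenever the right side is finite. We take $h=u\,\bar\partial\chi$. By (A.8), the right side is then at most $e^{-c_1S^2}$. The functions $F=\chi u-v$ and $R=F-u$ are entire.

*Step 2: the correction is small.* Since $R=-(1-\chi)u-v$, (A.8) and (A.9) give
$$\int_{\mathbb C}|R|^2e^{-y^2}(1+|z|^2)^{M-2}\le\epsilon_n^2,\qquad\epsilon_n=e^{-c_2S^2}.$$
Apply the mean value inequality to $z'\mapsto R(z')e^{iy(z'-z)}$ on $|z'-z|\le1$. This yields
$$|R(z)|\le C\epsilon_ne^{y^2/2}(1+|z|)^{2-M}.$$

Put $\Lambda(t)=e^{t^2/2}\int_{\mathbb R}R(z)e^{itz}\,dz$. Its first and second derivatives are obtained by inserting the factors $t+iz$ and $1+(t+iz)^2$ in the integral. Move the contour to $\mathrm{Im}\,z=t$, where $t+iz=ix$ and $|e^{itz}|=e^{-t^2}$. We obtain
$$|\Lambda^{(j)}(t)|\le C\epsilon_n(1+|t|)^{5-M}=C\epsilon_n(1+|t|)^{-\beta-2}\qquad(j=0,1,2).$$
The function $\Delta$ with $\phi_\Delta=\Lambda$ therefore satisfies the first part of (A.7). Moreover $\Delta*\varphi=R$, so $D*\varphi=F$ on $\mathbb R$.

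*Step 3: $F$ is small on the real line.* Let $\xi$ be real and $|z-\xi|\le1$. There $\chi=0$, so $F=-v$. By Lemma 2(a),
$$\Psi(z)\le-(1+\delta)a-\min(\lambda''\xi^2,r'a)+\delta-M\log(1+|z|^2).$$
The mean value inequality and (A.9) give
$$|F(\xi)|^2\le CN^{-1-\delta}(1+\xi^2)^{-2}\big(e^{-\lambda''\xi^2}+e^{-r'a}\big).$$
Now $e^{-\lambda''\xi^2}\le Cg(\xi)$ by (N), and $e^{-r'a}\le\eta$. Hence $|F|^2\le CN^{-1-\delta}f_C\,(g+\eta f_C)$, which proves the second part of (A.7). ∎

### A.5 Proof of Theorem 1

We first show that, given $\epsilon,M>0$, there are $N_0$ and $\eta_*>0$ such that
$$P\{|\hat f-f_X(0)|>(1+\epsilon)\rho_n(\theta)\}\le N^{-M}\tag{A.10}$$
whenever $N\ge N_0$, $\eta\le\eta_*$, $\theta\in\Theta$ and $f_X\in\mathcal F(\theta,\eta)$. Otherwise there is a sequence of counterexamples satisfying (3.1). By compactness we may suppose that its centres $\theta_n$ converge to some $\theta_0$, and that $r_n\to r$. We show that (A.10) eventually holds along any such sequence. Write $\rho_n=\rho_n(\theta_n)$, which is of exact order $\eta a^{-\beta/\alpha}$.

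*Step 1: the fitted parameter.* Let $\mathcal Ah=h*f_U*\varphi$, regarded as an element of $L^2(\varphi)$. Then $\|\mathcal Ah\|\le\sup|h|$. By Wiener's Tauberian theorem, $\mathcal A$ is one-to-one on bounded continuous functions. Hence
$$\|\mathcal Af(\cdot\,|\,\theta)-\mathcal Af(\cdot\,|\,\theta')\|\ge c_1\|\theta-\theta'\|.$$
Indeed, a convergent sequence of pairs along which the ratio tends to zero would contradict injectivity in (A2) if its two limits differ, and linear independence if they agree.

Let $\xi$ be the $L^2(\varphi)$ norm of the difference between the empirical average in (2.1) and its mean. The definition of $\hat\theta$ gives $c_1\|\hat\theta-\theta_n\|\le2(\eta+\xi)$. Since $E\xi\le n_1^{-1/2}$, the bounded differences inequality gives $P(\xi>\eta)\le e^{-N/5}$.

From now on we condition on the first $n_1$ data and assume that $\|\hat\theta-\theta_n\|\le C_1\eta$, where $C_1=4/c_1$. All bounds are uniform over such $\hat\theta$. If $p=0$, this step and the parametric corrections below are omitted.

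*Step 2: functionals on the tangent space.* Let $\mathcal K$ be the space of real Schwartz functions with compact spectrum, each acting by $\psi\mapsto\int K\psi$. Every $K\in\mathcal K$ equals $L_K*f_U$ for the admissible function $L_K$ with transform $\phi_K/\phi_U$.

For $q\in\mathcal V_{\theta_0}$ we have
$$\sup\Big\{\int Kq:K\in\mathcal K,\ \|K\|_*\le1\Big\}=\|q\|_\beta,$$
as is seen by taking derivatives of nonnegative approximate identities in $\mathcal K$. The restrictions of these functionals to $\mathcal V_{\theta_0}$ thus form a convex set that is dense in the dual unit ball. In finite dimensions such a set contains the open ball. So every linear functional on $\mathcal V_{\theta_0}$ is represented by a member of $\mathcal K$, with an arbitrarily small increase in norm.

*Step 3: a good candidate.* Put $c=c(\theta_0)$. Take $k$ and $\mathcal E$ from Lemma 1 with tolerance $\epsilon_1$, and take $T$ and $L^0$ from Lemma 3.

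We have $\int(L^0)^2\le n\eta N^{-\delta}$. Setting $L^0$ to zero where $|L^0|>n\eta N^{-\delta/2}$ therefore changes it by at most $N^{-\delta/2}$ in $L^1$. The conclusions of Lemma 3 survive this change, and we make it. By (A.1), uniformly in $\psi\in\mathcal C$,
$$T^\beta B_{L^0}(\psi)=\int\mathcal E(x)\,\psi^{(\beta)}(x/T)\,dx+o(\|\psi\|_\beta).\tag{A.11}$$

By Step 2, there is $K_0\in\mathcal K$ representing $q\mapsto q^{(\beta)}(0)\int\mathcal E$ on $\mathcal V_{\theta_0}$, with $\|K_0\|_*\le c|\int\mathcal E|+\epsilon_1$. There are also $K_1,\ldots,K_p\in\mathcal K$ dual to the components of $\dot f(\cdot\,|\,\theta_0)$.

By (A.11), dominated convergence and (A2), the functional $T^\beta B_{L^0}-K_0$ takes values $o(1)$ on the components of $\dot f(\cdot\,|\,\hat\theta)$. The matrix of values of $K_1,\ldots,K_p$ on those components tends to the identity. Hence there are $b_i=o(1)$ such that
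$$L=L^0-T^{-\beta}\Big(L_{K_0}+\sum_{i=1}^pb_iL_{K_i}\Big)$$
satisfies $B_L\{\dot f(\cdot\,|\,\hat\theta)\}=0$. Moreover,
$$\|B_L\|_*\le\{A_\beta(c)+2\epsilon_1+o(1)\}T^{-\beta}.$$
Taking $\epsilon_1$ small and $t_1$ close to 1, we obtain $\eta Q_j(L)\le(1+\epsilon/3)\rho_n$ for every $j$.

Put $j_0=\lceil a/2\rceil$ and $j_1=j_0-\lceil\sqrt{j_0}\rceil$. Then $j_0\le J$, $\eta\le\eta_{j_0}<e\eta$ and $\eta_{j_1}=o(\rho_n)$. Since $|g(\cdot\,|\,\hat\theta)-g(\cdot\,|\,\theta_n)|\le C\eta$,
$$\int L^2\{g(\cdot\,|\,\hat\theta)+\eta_j\}\le C(1+\eta_j/\eta)N^{1-\delta},\qquad\sup|L|\le2n\eta N^{-\delta/2}.$$
Uniformly in $j\ge j_1$ we have $e^{j-\sqrt j}\ge N^{1/2-o(1)}$. The right sides of (2.4) are therefore at least $(1+\eta_j/\eta)N^{1-o(1)}$ and $n\eta N^{-o(1)}$. So $L$ is feasible for all $j\ge j_1$, and for these $j$,
$$\eta Q_j(L_j)\le\{1+\epsilon/3+o(1)\}\rho_n.$$

*Step 4: the error of $\hat f_j$.* Write $f_X=f(\cdot\,|\,\theta_n)+\psi$. By (A2), in the norm of $\mathcal C$,
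$$f_X-f(\cdot\,|\,\hat\theta)=\psi+(\theta_n-\hat\theta)^\top\dot f(\cdot\,|\,\hat\theta)+o(\eta).$$
Since $j_1\ge C_1$, the conditional bias of $\hat f_j$ for $j\ge j_1$ is at most $\{1+o(1)\}\eta Q_j(L_j)\le(1+\epsilon/2)\rho_n$ in modulus.

Let $Z_j$ be $\hat f_j$ minus its conditional mean, and put $s_j=\max(\eta_j,\eta)$. We have
$$f_X*f_U\le C(s_j/\eta_j)\{g(\cdot\,|\,\hat\theta)+\eta_j\}.$$
By (2.4), $Z_j$ has conditional variance at most $Cs_j^2e^{-\sqrt j}$, and its summands are bounded by $4s_je^{-\sqrt j}$. Bernstein's inequality gives, conditionally,
$$P\big(|Z_j|>s_je^{-\sqrt j/4}\big)\le2\exp\big(-c_2e^{\sqrt j/2}\big).$$
The sum over $j\ge j_1$ is $o(N^{-M})$. Thus, outside an event of probability $o(N^{-M})$,
$$|\hat f_j-f_X(0)|\le(1+\epsilon/2)\rho_n+s_je^{-\sqrt j/4}\qquad(j_1\le j\le J).\tag{A.12}$$

*Step 5: selection.* For $j\ge j_0$ the right side of (A.12) is at most $\eta_j/2$, so $\hat\jmath\le j_0$. For $j_1\le j\le j_0$ it is $\{1+\epsilon/2+o(1)\}\rho_n$. If $\hat\jmath<j_1$, the rule gives $|\hat f_{\hat\jmath}-\hat f_{j_1}|\le\eta_{j_1}=o(\rho_n)$. Projection on $[0,n]$ does not increase the error. This proves (A.10).

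*Step 6: moments.* Take $M=2\ell$. The estimator does not depend on $\eta$, and $\mathcal F(\theta,\eta)\subset\mathcal F(\theta,e^k\eta)$ for $k\geq0$. Applying (A.10) at each radius $e^k\eta\le\eta_*$ gives
$$P\{|\hat f-f_X(0)|>e^k\eta\}\le(e^{2k}N)^{-M}.$$
The error never exceeds $n$, so
$$E|\hat f-f_X(0)|^\ell\le\{(1+\epsilon)\rho_n(\theta)\}^\ell+\sum_{k\ge0}(e^{k+1}\eta)^\ell(e^{2k}N)^{-M}+n^\ell(n\eta_*^2e^{-2})^{-M}.$$
The last two terms are $O(\eta^\ell N^{-2\ell}+n^{-\ell})=o\{\rho_n(\theta)^\ell\}$, uniformly in $\theta$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

### A.6 Proofs of Theorem 2 and the corollaries

Passing to a subsequence, assume that $r_n\to r$. Fix $\epsilon>0$. Put $f_0=f(\cdot\,|\,\theta_0)$, $g=f_0*f_U$, $c=c(\theta_0)$ and $T=(1+\epsilon)T_n(\theta_0)$.

*Step 1: the perturbation.* Take a maximiser $d_s$ in (3.2). Translate it, and change its sign if necessary, so that its value at 0 is $A_\beta(c)$. A suitable Fejér mean is a real trigonometric polynomial $d$, without constant term, such that
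$$d(0)\ge A_\beta(c)-\epsilon,\qquad|d^{(\beta)}-c'|\le1,$$
for a constant $|c'|\le c$.

Choose $q=u^\top\dot f(\cdot\,|\,\theta_0)$ with $\|q\|_\beta\le1$ and $q^{(\beta)}(0)=c'$. By linear independence, $\|u\|\le M_0$, where $M_0$ does not depend on $\epsilon$. With $H$ as in Lemma 4, choose $\nu\geq1$ so large that
$$\sup_xH(\nu x)\,|c'-q^{(\beta)}(x)|\le\epsilon.$$

Apply Lemma 4 to each of the finitely many positive frequencies of $d(Tx)$, and take the real part of the appropriate linear combination. This gives a real function
$$D(x)=T^{-\beta}\{H(\nu x)\,d(Tx)+\Delta(x)\}$$
for which (A.7) holds. By the Cauchy–Schwarz inequality, $(\int D)^2=(\int D*f_U)^2=O(N^{-1-\delta})$.

Let $f_B\le Cf_0$ be a smooth, compactly supported density. Since $f_B*f_U\le Cg$, subtracting $f_B\int D$ from $D$ preserves both its form and (A.7). So we may assume that $\int D=0$.

Uniformly in $x$,
$$(D-q)^{(\beta)}(x)=H(\nu x)\{d^{(\beta)}(Tx)-c'\}-\{1-H(\nu x)\}q^{(\beta)}(x)+H(\nu x)\{c'-q^{(\beta)}(x)\}+o(1).$$
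The derivatives of $D$ of order less than $\beta$ are uniformly $o(1)$. Hence $\|D-q\|_\beta\le1+\epsilon+o(1)$. Also $|D|\le C_1T^{-\beta}f_C$ for some $C_1$.

*Step 2: two densities.* Put $\eta'=\eta/(1+2\epsilon)$ and $\theta_\pm=\theta_0\pm\eta'u$, and define
$$f_\pm=f_0+\eta'\{2C_1T^{-\beta}(f_C-f_B)\pm D\}.$$
Then $\int f_\pm=1$ and $f_\pm\ge f_0/2+\eta'C_1T^{-\beta}f_C$. In the norm of $\mathcal C$,
$$f_\pm-f(\cdot\,|\,\theta_\pm)=\pm\eta'(D-q)+o(\eta).$$
Therefore $f_\pm\in\mathcal F(\theta_\pm,\eta)$.

*Step 3: they cannot be distinguished.* Put $g_\pm=f_\pm*f_U$. Since $f_C*f_U\ge c_1f_C$, we have $g_-\ge c_2T^{-\beta}(g+\eta f_C)$. By (A.7),
$$n\int\frac{(g_+-g_-)^2}{g_-}\le Cn\eta^2T^\beta N^{-1-\delta}\to0.$$
The total variation distance between the two laws of the sample therefore tends to zero. Consequently, uniformly over estimators,
$$\max_\pm E_\pm|\check f-f_\pm(0)|\ge\tfrac12\{1-o(1)\}\,|f_+(0)-f_-(0)|\ge\{A_\beta(c)-\epsilon-o(1)\}\,\eta'\,T^{-\beta}.$$
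Letting $\epsilon\downarrow0$ proves Theorem 2. ∎

*Proof of Corollary 1.* Theorem 1 gives the upper bound. Along a subsequence on which $r_n$ converges, $\rho_n(\theta)a^{\beta/\alpha}/\eta$ converges uniformly to a positive continuous function of $\theta$. Apply Theorem 2 at interior points where this function is nearly maximal, and then use Jensen's inequality. ∎

*Proof of Corollary 2.* Take $T=\sigma^{-1}a^{1/2}+2$ and $D(x)=T^{-\beta}H(x)\,d(Tx)$. Here $d$ is as in Step 1 with $c=0$, and $H$ is the function with spectrum in $[-1,1]$ from the first part of the proof of Lemma 4. The spectrum of $D$ misses $[-1/h,1/h]$, so $\int D=0$ and $K_h*D=0$.

Step 2, with $q=0$, gives two densities $f_\pm$ in the neighbourhood under which $\hat f_{\rm bco}(0)$ has the same mean. Under one of them its absolute bias is at least
$$\eta'D(0)\ge\{A_\beta(0)-\epsilon\}\,\eta'\,T^{-\beta}.$$
Since $T_n/T\sim\kappa(\lambda,r_n)$ and $\epsilon$ is arbitrary, the result follows. ∎
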